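# Limits of Forecast-driven Hierarchical Factor Models with Loadings Shared across Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor models for mortality use one set of loadings to fit the data and to forecast at every horizon. He, Huang and Yang (2021) choose these loadings in two steps, first from an auto-covariance matrix and then from the residual covariance matrix. This paper determines how far such a choice can be improved. We compare $m$ common factors with the best $r\le m$ factors chosen separately for each horizon, and take the worst relative excess mean squared error over horizons and over covariance-stationary panels. The analysis is at the population level, no exact factor structure is assumed, and the factor forecasts may use the past of the whole panel. Static PCA has worst-case excess exactly $r/m$, and the two-step method does no better. For fixed $L$, the best hierarchy with $L$ steps has excess of order $(r/m)^{\lceil L/2\rceil}$, so the first gain in order comes at the third step. With unrestricted loadings, the number of factors needed to guarantee excess $\varepsilon$ is $r\log(1/\varepsilon)+O(r+\sqrt{\log(1/\varepsilon)})$. It is attained by a suitable leading eigenspace of a process-dependent mixture of forecast covariance matrices. For fixed $r$, no hierarchy of any depth attains the leading constant.

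*Keywords:* Hierarchical factor model; high dimensional time series; multi-horizon forecasting; lower bound.

## 1 Introduction

The price of a life annuity depends on death rates at many ages and in many future years. A mortality model therefore has to serve many forecast horizons, and it should also reproduce the observed data. In the approach of Lee and Carter (1992), a few age profiles, the loadings, are selected once, and every fitted or forecast curve is built from them. The profiles that matter next year, however, need not be those that matter in twenty years.

He, Huang and Yang (2021) respond to the tension between fitting and forecasting with the forecast-driven hierarchical factor model (FHFM). Its first step takes loadings from the lag-one auto-covariance, and its second step applies static principal component analysis (PCA) to the residuals. The resulting loadings are used for the fit and for horizons of 1 to 25 years. The authors also infer from simulations that extracting the two kinds of factors in sequence is preferable to mixing the two matrices. This raises three questions. What does the second step guarantee? What would further steps add? Is a hierarchy the best way to choose common loadings?

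For a single horizon the best loadings are known. They are the reduced-rank, or predictive factor, loadings studied by Kargin and Onatski (2008), which differ both from principal components and from the canonical variates of Box and Tiao (1977). Peña and Yohai (2025) also build forecast-oriented components, with forecast equations that depend on the horizon. Lam, Yao and Bathia (2011) and Qiao et al. (2025) pool several lags to estimate the loadings of a finite factor model. DelSole and Tippett (2009) maximize predictability summed over horizons. We are not aware of earlier bounds on the number of common factors needed to compete with the best factors at every horizon.

This paper gives such bounds. A method receives $m$ factors for all horizons. Its competitor receives $r\le m$ factors and may change them with the horizon. Both know the second moments of the process and forecast their factors optimally from the past of the panel. Table 1 lists the worst relative excess error over covariance-stationary panels of any dimension and any finite range of horizons.

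**Table 1.** Worst-case relative excess mean squared error.

| Choice of loadings | Worst-case excess |
|---|---|
| Static PCA | exactly $r/m$ |
| FHFM, or dynamic PCA with fixed lags | at least $r/m$ |
| Best hierarchy with $L$ steps, $L$ fixed | of order $(r/m)^{\lceil L/2\rceil}$ |
| Best hierarchy of any depth | at least $(1+1/r)^{-m}/\{2(m+1)(m+2)\}$ |
| Best loadings of any kind | $\exp\{-m/r+O(1+\sqrt{m/r^3})\}$ |

Static PCA and the FHFM thus need at least $r/\varepsilon$ factors to guarantee excess $\varepsilon$, whereas about $r\log(1/\varepsilon)$ are necessary and sufficient. The hierarchical idea does lead to an exponential improvement, but only when the depth grows and the horizons are adapted to the process. The best exponent is attained by mixing the horizons.

Section 2 defines the criterion and the hierarchies, and gives an algorithm. Section 3 compares them with existing methods. Section 4 states the theorems, Section 5 describes the processes behind the lower bounds, and Section 6 concludes. The proofs are in the Appendix.

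We use the following notation. For a positive semidefinite matrix $C$ with eigenvalues $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$, padded with zeros, put
$$S_r(C)=\sum_{i\le r}\lambda_i(C),\qquad \tau_r(C)=\sum_{i>r}\lambda_i(C).$$
Both are monotone in the Loewner order $\preceq$. The spectral norm is $\|\cdot\|$, and $C_+$ is the positive part of a symmetric matrix. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\Pi^\perp=I-\Pi$. Logarithms are natural.

## 2 Model and Factor Extraction

### 2.1 Forecasting with Common Loadings

Fix integers $1\le r\le m$ and a largest horizon $H$.

**Assumption 1.** The process $y_t\in\mathbb R^P$, $t\in\mathbb Z$, is covariance stationary with mean zero and positive definite covariance matrix $\Sigma$, and $P>m$.

Let $\widehat y_{t+h|t}$ be the best linear predictor of $y_{t+h}$ from $y_t,y_{t-1},\ldots$, and define
$$\Gamma_h=\operatorname{cov}(y_{t+h},y_t),\qquad M_h=\operatorname{var}(\widehat y_{t+h|t}).$$
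Horizon $h=0$ represents model fitting. By stationarity, $M_h$ is the covariance of the projection of $y_0$ onto the past up to time $-h$. These pasts are nested, so
$$\Sigma=M_0\succeq M_1\succeq\cdots\succeq M_H\succeq0.\tag{2.1}$$

Let $B$ be an orthonormal loading matrix with column space $V$, and let $k_t=B^\top y_t$ be the factors. The best linear forecast with values in $V$ is $B\widehat k_{t+h|t}=\Pi_V\widehat y_{t+h|t}$. Its mean squared error is
$$R_h(V)=\operatorname{tr}\Sigma-\operatorname{tr}(\Pi_VM_h).$$
By Ky Fan's maximum principle, the best $r$ loadings for horizon $h$ have error
$$R_h^*=\operatorname{tr}\Sigma-S_r(M_h),\qquad\text{and}\qquad 0<\tau_r(\Sigma)\le R_h^*\le\operatorname{tr}\Sigma.\tag{2.2}$$
We measure a loading space by
$$\Delta_h(V)=R_h(V)-R_h^*=S_r(M_h)-\operatorname{tr}(\Pi_VM_h),\qquad \mathcal E(V)=\max_{0\le h\le H}\frac{\Delta_h(V)}{R_h^*}.$$
Thus $\mathcal E(V)\le\varepsilon$ means that $R_h(V)\le(1+\varepsilon)R_h^*$ for the fit and for every forecast. The best possible guarantee is
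$$\mathcal E^*(m,r)=\sup_{P,\,H,\,\{y_t\}}\ \inf_{\dim V\le m}\mathcal E(V),\tag{2.3}$$
where the processes satisfy Assumption 1.

### 2.2 Hierarchical Factors

A *leading subspace* of $C\succeq0$ is either $\{0\}$ or the span of orthonormal eigenvectors for $\lambda_1(C),\ldots,\lambda_j(C)$, where $\lambda_j(C)>0$. Ties may be broken in any way.

A *hierarchy of depth $L$* starts from $V_0=\{0\}$. At step $l$ it selects a horizon $h\ge0$ and adds to $V_{l-1}$ a leading subspace of one of the matrices
$$\Pi^\perp M_h\Pi^\perp,\qquad(\Pi^\perp\Gamma_h\Pi^\perp)(\Pi^\perp\Gamma_h\Pi^\perp)^\top,\qquad\text{where }\Pi=\Pi_{V_{l-1}}.\tag{2.4}$$
Its output is $V_L$. The horizons, the matrices and the numbers of factors may all depend on the process.

The population FHFM has depth two. It uses the second matrix with $h=1$ and then with $h=0$, and its number of factors is $m=r_1+r_2$.

Let $\mathcal E_L^*(m,r)$ be the quantity (2.3) with $V$ restricted to outputs of hierarchies of depth $L$. Write $\mathcal E_\infty^*(m,r)$ when every finite depth is allowed.

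### 2.3 Practical Algorithm

The following hierarchy divides the horizons into intervals on which the $q$-th eigenvalue of $M_h$ changes by a bounded factor. It extracts factors at the endpoints of these intervals.

**Algorithm 1.** *Input:* $M_0,\ldots,M_H$ and integers $q>3r$ and $J\ge1$.

1. Put $a_h=\lambda_q(M_h)$, $\kappa=(q-r)/(2r)$ and $h_1=0$.
2. For $i=1,\ldots,J-1$, let $g_i$ be the largest $h\le H$ with $a_h\ge a_{h_i}/\kappa$. If $g_i=H$, leave the loop. Otherwise put $h_{i+1}=g_i+1$.
3. Start from $V=\{0\}$ and visit the selected horizons $h_i$ and $g_i$ from longest to shortest. At horizon $h$, add to $V$ the first $q$ eigenvectors of $\Pi_V^\perp M_h\Pi_V^\perp$, omitting those with eigenvalue zero.

The algorithm has depth at most $2J-1$ and returns at most $(2J-1)q$ factors. As in the FHFM, its last step is static PCA on the residuals.

## 3 Relationship with Existing Methods

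### 3.1 Static PCA Method

Static PCA is the one-step hierarchy with $h=0$. Kargin and Onatski (2008) explain that it can miss the directions that are most useful for forecasting. Theorem 1 measures the loss exactly. In particular, when $m=r$, changing the loadings can at most halve its mean squared error.

### 3.2 Dynamic PCA Method

Lam, Yao and Bathia (2011) use the leading eigenvectors of $\sum_{h=1}^{\ell_0}\Gamma_h\Gamma_h^\top$. The dynamic PCA that He, Huang and Yang (2021) use for comparison adds the term $h=0$. Our optimal construction is of a similar type. We call $V$ a *mixed loading space* if it is a leading subspace of
$$\sum_{h=0}^H\mu_hM_h,\qquad \mu_h\ge0,\quad\mu\ne0.\tag{3.1}$$
The weights in our construction depend on the process and solve a fixed-point problem. Theorem 1(c) shows that weights chosen in advance cannot improve on the order $r/m$.

### 3.3 Multi-criteria and Online PCA

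Tantipongpipat et al. (2019) seek one subspace for $N$ arbitrary covariance matrices. They round a semidefinite relaxation using about $\sqrt{2N}$ extra dimensions. Fries et al. (2026) study related worst-case criteria and note that sequential extraction need not find the joint optimum. Here the nesting (2.1) lets us bound the optimum itself, and to round it, with no dependence on the number of horizons.

Our rounding lemma uses the extreme-point argument of Pataki (1998), in the form with upper bounds on the eigenvalues given by Tantipongpipat et al. (2019). It combines this with repeated halving of the fractional variables, a standard device in discrepancy theory (Spencer, 1985).

Nested matrices also arise from the initial segments of a data stream. Braverman et al. (2020) select $r/\varepsilon$ rows, up to logarithmic factors, for online low-rank approximation. Woodruff and Zhou (2026) bound the movement of a changing rank-$r$ subspace. Their guarantees are not directly comparable with ours, which is offline and keeps one subspace throughout; see Remark 4.

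## 4 Worst-case Properties

Throughout this section $1\le r\le m$, and all processes satisfy Assumption 1. We begin with methods whose lags or weights are set in advance.

**Theorem 1.**

(a) *Static PCA with $m$ factors satisfies $\mathcal E(V)\le r/m$ for every process and every $H$.*

(b) *Fix $\ell_0\ge0$ and $\delta>0$. There are $H$ and a Gaussian VAR(1) process for which $\mathcal E(V)\ge r/m-\delta$ whenever $\dim V\le m$ and $V$ is either*

- *the output of a hierarchy, of any depth, that uses only horizons $h\le\ell_0$; or*
- *a leading subspace of a nonnegative combination of the matrices $M_h$ and $\Gamma_h\Gamma_h^\top$ with $h\le\ell_0$.*

(c) *Let $H\ge2+\log_2(m/r)$ and fix the weights in (3.1). There is a Gaussian process for which every resulting mixed loading space of dimension at most $m$ has $\mathcal E(V)\ge r/(8m)$.*

**Remark 1.** Part (b) covers static PCA, so part (a) is exact. It also covers dynamic PCA, and the FHFM with any division of the $m$ factors between its two steps.

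The next theorem lets a hierarchy choose its horizons.

**Theorem 2.** *For every $L\ge1$,*
$$\frac16\Big(\frac r{14m}\Big)^{\lceil L/2\rceil}\le\mathcal E_L^*(m,r)\le\Big(\frac{4Lr}m\Big)^{\lceil L/2\rceil}.\tag{4.1}$$
*The output of Algorithm 1 satisfies*
$$\mathcal E(V)\le\frac12\Big(\frac{2r}{q-r}\Big)^J.\tag{4.2}$$
*With no restriction on depth,*
$$\mathcal E_\infty^*(m,r)\ge\frac{(1+1/r)^{-m}}{2(m+1)(m+2)}.\tag{4.3}$$

**Remark 2.** Two steps give the same order as one, even with the best choice of lags, and the example showing this needs only $H=2$. Three steps give order $(r/m)^2$. Taking $q=6r$ in (4.2) gives an explicit hierarchy that guarantees excess $\varepsilon\le1/2$ with $O(r\log(1/\varepsilon))$ factors.

The last theorem concerns arbitrary loadings.

**Theorem 3.** *We have*
$$\exp\Big(-\frac mr-3\Big)\le\mathcal E^*(m,r)\le\exp\Big(-\frac mr+3+6\sqrt{\frac m{r^3}}\Big).\tag{4.4}$$
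*For every process and every $H$, the upper bound is met by a mixed loading space, with suitable weights and a suitable breaking of ties. Consequently, for $0<\varepsilon<1$, the least $m\ge r$ with $\mathcal E^*(m,r)\le\varepsilon$ is*
$$r\log(1/\varepsilon)+O\big(r+\sqrt{\log(1/\varepsilon)}\big),\tag{4.5}$$
*with an absolute implied constant.*

**Remark 3.** For fixed $r$ and $\varepsilon\to0$, (4.3) shows that hierarchies need at least
$$(1-o(1))\frac{\log(1/\varepsilon)}{\log(1+1/r)}$$
factors. This leading constant is strictly larger than the one in (4.5). When $r=1$, their ratio is $1/\log2\approx1.44$. In the worst case, therefore, adaptive mixing is strictly better than sequential extraction. This does not contradict the simulations of He, Huang and Yang (2021), which use fixed mixing weights on particular models.

**Remark 4.** The proofs of all the upper bounds use only (2.1) and $M_0\succ0$. Each gives the stronger conclusion $\Delta_h(V)\le\varepsilon\,\tau_r(M_0)$, where $\varepsilon$ is the stated bound. This has two consequences.

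First, let $A$ have full column rank, let $A_i$ consist of its first $i$ rows, and let $[\cdot]_r$ denote a best rank-$r$ approximation. One subspace $V$, of dimension at most (4.5), satisfies
$$\|A_i\Pi_V^\perp\|_F^2\le\|A_i-[A_i]_r\|_F^2+\varepsilon\|A-[A]_r\|_F^2\qquad\text{for all }i.$$

Second, suppose that $V$ is built from nested estimates with $\widehat M_0\succ0$ and $\max_h\|\widehat M_h-M_h\|\le\zeta$. Then $\Delta_h(V)\le\varepsilon\,\tau_r(\widehat M_0)+(m+r)\zeta$, because the two terms of $\Delta_h$ change by at most $r\zeta$ and $m\zeta$.

**Remark 5.** The two sides of (4.4) agree up to an absolute factor when $m\le r^3$. The square-root term comes from rounding. Suppose that $V$ may be random, independently of the path of the process, and replace $\Delta_h(V)$ by its expectation. The optimal guarantee then lies between $e^{-m/r-3}$ and $e^{-m/r+2}$ for all $m\ge r$. This is proved at the end of the Appendix.

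## 5 Examples

### 5.1 Data Generating Processes

All the examples have independent Gaussian coordinates.

**Example 1.** The first $m$ coordinates are AR(1) processes with variance $1+\gamma$ and coefficient $\phi$. The last $r$ are AR(1) processes with variance $1$ and coefficient $\psi$, where $0<\phi<\psi<1$. Then
$$M_h=\operatorname{diag}\big((1+\gamma)\phi^{2h}I_m,\ \psi^{2h}I_r\big),\qquad\Gamma_h=\operatorname{diag}\big((1+\gamma)\phi^hI_m,\ \psi^hI_r\big).$$

The other examples use coordinates whose predictability ends at a prescribed horizon. Let $e_t$ be standard Gaussian white noise. A coordinate of *type $(g,v)$* is
$$\sqrt v\,(e_t+e_{t-g})\quad\text{if }g\ge1,\qquad\sqrt{2v}\,e_t\quad\text{if }g=0.$$
We call $v$ its *size*. For $g\ge1$,
$$\sum_{j=0}^{n-1}(-1)^j\Big(1-\frac jn\Big)(e_{t-jg}+e_{t-(j+1)g})=e_t+\frac1n\sum_{j=1}^n(-1)^{j-1}e_{t-jg},$$
which converges to $e_t$ in mean square. The coordinate and its noise therefore have the same past. Its diagonal entries are
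$$2v\ \text{ in }M_0,\qquad v\,\mathbf 1\{h\le g\}\ \text{ in }M_h,\qquad v\,\mathbf 1\{h=g\}\ \text{ in }\Gamma_h\qquad(h\ge1).\tag{5.1}$$
Let $U_g$ be the subspace spanned by the coordinates whose type has first entry $g$.

**Example 2.** Let $H=2J$ and $\eta=r/(14m)$.

- For $0\le i\le J$, the group $U_{2i}$ has $r$ coordinates of size $\eta^i$ and $m$ coordinates of size $3\eta^{i+1}$.
- For $1\le i\le J$, the group $U_{2i-1}$ has $m$ coordinates of size $2\eta^i$.

**Example 3.** For $1\le h\le H$, the group $U_h$ has $r$ coordinates of size $v_h=1/\{h(h+1)\}$.

### 5.2 Interpretation

In Example 1, a slightly larger variance hides the persistent coordinates at all short lags. In Example 2, every group is needed at its own horizon, but each step of a hierarchy can reach only one group. In Example 3, the best loadings change at every horizon while their importance declines slowly.

Because the processes are Gaussian, nonlinear forecasts with values in $V$ cannot improve on $R_h(V)$. Because the coordinates are independent, $R_h^*$ is attained by forecasting $r$ coordinates from their own pasts. The lower bounds therefore remain valid when both competitors must use univariate factor forecasts, as the FHFM does.

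## 6 Conclusion

Over covariance-stationary panels, about $r\log(1/\varepsilon)$ common factors are necessary and sufficient to match the best $r$ factors at every horizon within a factor $1+\varepsilon$. Static PCA and the FHFM need at least $r/\varepsilon$. Every two further adaptive steps gain one power of $r/m$, while the best exponential rate is beyond every hierarchy when $r$ is fixed.

These are worst-case population results. They do not assume the finite factor model under which He, Huang and Yang (2021) study estimation, and they do not rank the methods on a particular data set. The upper bounds let the factor forecasts use the whole panel. The optimal weights come from an existence argument, whereas Algorithm 1 is explicit. We do not know whether the square-root term in (4.5) is necessary.

## Appendix: Proof of Theorems

### Useful Lemmas

Lemma 1 is a classical fixed-point theorem. Lemma 2 collects standard eigenvalue inequalities. Lemma 3 is the rounding result.

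**Lemma 1** (Kakutani, 1941). *Let $\mathcal X$ be a nonempty compact convex subset of a Euclidean space. If a map $\Phi$ from $\mathcal X$ to its nonempty convex subsets has a closed graph, then $X\in\Phi(X)$ for some $X\in\mathcal X$.*

**Lemma 2.** *Let $M\succeq0$ and let $\Pi$ be an orthogonal projection. Then*

(a) $S_r(M)-\operatorname{tr}(\Pi M)\le S_r(\Pi^\perp M\Pi^\perp)-\tau_r(\Pi M\Pi)$;

(b) $\lambda_q(M)\le\lambda_q(\Pi M\Pi)+\|\Pi^\perp M\Pi^\perp\|$;

(c) *if $M\preceq C+tI$ with $C\succeq0$ and $t\ge0$, then $S_r(M)\le\operatorname{tr}C+rt$.*

*Proof.* Write $M=M^{1/2}\Pi M^{1/2}+M^{1/2}\Pi^\perp M^{1/2}$. The two summands have the same eigenvalues as $\Pi M\Pi$ and $\Pi^\perp M\Pi^\perp$. Subadditivity of $S_r$ gives (a), and Weyl's inequality gives (b). Part (c) follows from monotonicity of $S_r$. ∎

**Lemma 3.** *Let $I=E_0\succeq E_1\succeq\cdots\succeq E_H\succeq0$ and $0\preceq X\preceq I$. For every integer $d\ge1$ there is a matrix $Y$ with $0\preceq Y\preceq I$ such that*

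(i) *$\operatorname{tr}Y=\operatorname{tr}X$, and $Y$ agrees with $X$ on $\ker X$ and on $\ker(I-X)$;*

(ii) *$Y$ has at most $d$ eigenvalues in $(0,1)$, counted with multiplicity;*

(iii) *$|\operatorname{tr}\{(Y-X)E_h\}|\le4/d$ for every $h$.*

*Proof.* Call an eigenvalue in $(0,1)$ fractional. Suppose that $X$ has $f$ fractional eigenvalues, where $b<f\le2b$ for an integer $b\ge1$. We reduce their number to at most $b$, preserving (i) and changing each $\operatorname{tr}(XE_h)$ by at most $2/b$.

Let $\mathcal F$ be the span of the corresponding eigenvectors. Let $X_{\mathcal F}$ and $C_h$ be the compressions of $X$ and $E_h$ to $\mathcal F$. The polygonal path through $0,C_H,\ldots,C_0=I_f$ is increasing in the Loewner order. Put $N=b(b+1)/2$ and choose points
$$0=A_0\preceq A_1\preceq\cdots\preceq A_N=I_f$$
on this path with $\operatorname{tr}A_i=if/N$.

Let $Z$ be an extreme point of the nonempty compact convex set
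$$\{Z:\ 0\preceq Z\preceq I_f,\ \ \operatorname{tr}(ZA_i)=\operatorname{tr}(X_{\mathcal F}A_i)\text{ for }1\le i\le N\}.$$
Suppose that $Z$ had more than $b$ fractional eigenvalues. The symmetric matrices supported on the span of their eigenvectors would form a space of dimension greater than $N$. This space would contain $D\ne0$ with $\operatorname{tr}(DA_i)=0$ for all $i$. Then $Z\pm tD$ would lie in the set for small $t>0$, contradicting extremality.

Each $C_h$ satisfies $A_{i-1}\preceq C_h\preceq A_i$ for some $i$. Since $\|Z-X_{\mathcal F}\|\le1$, the constraints give
$$|\operatorname{tr}\{(Z-X_{\mathcal F})C_h\}|\le\min\{\operatorname{tr}(C_h-A_{i-1}),\ \operatorname{tr}(A_i-C_h)\}\le\frac f{2N}\le\frac2b.$$
Replace $X_{\mathcal F}$ by $Z$. The constraint with $i=N$ preserves the trace, so the reduction is complete.

Now apply the reduction with $b=2^jd$, for $j$ decreasing from a sufficiently large value to $0$. Skip a stage if there are already at most $b$ fractional eigenvalues. The total change is at most $\sum_{j\ge0}2/(2^jd)=4/d$. ∎

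### Proof of Theorem 1

(a) Let $\Pi$ project onto the first $m$ eigenvectors of $\Sigma$. By Lemma 2(a) and $M_h\preceq\Sigma$,
$$\Delta_h(V)\le S_r(\Pi^\perp\Sigma\Pi^\perp)=\sum_{i=m+1}^{m+r}\lambda_i(\Sigma)\le\frac rm\sum_{i=r+1}^{m+r}\lambda_i(\Sigma)\le\frac rm\tau_r(\Sigma).$$
Now apply (2.2).

(b) Use Example 1 with $0<\gamma<1/2$. Choose $\phi$, then $H$, and then $\psi$ so that
$$(1+\gamma)\phi^{2\ell_0}>1,\qquad\phi^{2H}\le\gamma,\qquad\psi^{2H}\ge1-\gamma.$$
For $h\le\ell_0$, both $M_h$ and $\Gamma_h\Gamma_h^\top$ are scalar on each of the two blocks, with a strictly larger value on the first. The first block has dimension $m$. Every space in the statement therefore lies in it; for hierarchies this follows by induction on the steps. Hence
$$\Delta_H(V)\ge r(1-\gamma)-m(1+\gamma)\gamma,\qquad R_H^*\le m(1+\gamma)+r\gamma.$$
The ratio of these bounds tends to $r/m$ as $\gamma\to0$.

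(c) By (5.1), a coordinate of type $(g,v)$ has entry $vw_g$ in (3.1), where $w_g=2\mu_0+\mu_1+\cdots+\mu_g$. Note that $w_H>0$.

Suppose that $w_H>(2m/r)w_1$. Take $r$ coordinates of type $(1,1)$ and $m$ of type $(H,r/(2m))$. Then $V\subset U_H$, so $\Delta_1(V)\ge r/2$. Since $\operatorname{tr}\Sigma=3r$, we obtain $\mathcal E(V)\ge1/6\ge r/(8m)$.

Otherwise $0<w_H\le2^{H-1}w_1$, so $0<w_{g+1}\le2w_g$ for some $1\le g<H$. Take $m$ coordinates of type $(g,3)$ and $r$ of type $(g+1,1)$. Then $V\subset U_g$ and $\Delta_{g+1}(V)=r$, while $\operatorname{tr}\Sigma=6m+2r\le8m$. ∎

### Proof of Theorem 2

**The upper bounds.** Let $\Pi$ project onto the output of Algorithm 1. We first show that, at every selected horizon $h$,
$$\|\Pi^\perp M_h\Pi^\perp\|\le a_h,\qquad\lambda_q(\Pi M_h\Pi)\ge a_h/2.\tag{A.1}$$
Let $\nu$ be the $q$-th eigenvalue of the residual matrix used at that horizon. This matrix is a compression of $M_h$, so $\nu\le a_h$. Its first $q$ eigenvectors with positive eigenvalue are added to $V$, and later steps only enlarge $V$. Hence
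$$\|\Pi^\perp M_h\Pi^\perp\|\le\nu,\qquad\lambda_q(\Pi M_h\Pi)\ge\nu.$$
Lemma 2(b) also gives $\lambda_q(\Pi M_h\Pi)\ge a_h-\nu$. Averaging the two lower bounds proves (A.1).

For $h_i\le h\le g_i$ we have $M_{g_i}\preceq M_h\preceq M_{h_i}$. By Lemma 2(a) and (A.1),
$$\Delta_h(V)\le ra_{h_i}-\frac{q-r}2a_{g_i}=r(a_{h_i}-\kappa a_{g_i})\le0.$$
If the loop ends with $g_i=H$, this covers every horizon. Otherwise the remaining horizons satisfy $h\ge h_J$. Since $a_{h_{i+1}}\le a_{h_i}/\kappa$, they satisfy
$$\Delta_h(V)\le ra_{h_J}\le ra_0\kappa^{1-J}.$$
Finally, $\tau_r(\Sigma)\ge(q-r)a_0=2r\kappa a_0$. Thus $\Delta_h(V)\le\frac12\kappa^{-J}\tau_r(\Sigma)$ for all $h\le H$, which proves (4.2).

For (4.1), put $J=\lceil L/2\rceil$, so that $2J-1\le L\le2J$. If $m\ge4Lr$, take $q=\lfloor m/L\rfloor\ge4r$. The algorithm then uses at most $L$ steps and $m$ factors. Moreover, $q-r\ge m/L-2r\ge m/(2L)$, so (4.2) gives the upper bound. If $m<4Lr$, that bound exceeds one and follows from Theorem 1(a).

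**The lower bound for depth $L$.** Use Example 2 with $J=\lceil L/2\rceil$. Every group has dimension at least $m$. Every size in $U_h$ is strictly larger than every size in $U_g$ for $g>h$.

Consider a hierarchy with at most $m$ factors. We claim that a step with horizon $h\le H$ adds a subspace of $U_h$. A step with $h>H$ adds nothing, since its matrix is zero.

Assume the claim for the previous steps. The current space $V'$ is then a direct sum of subspaces of the groups, so both matrices in (2.4) are block diagonal. The first vanishes on $U_g$ for $g<h$. Its eigenvalues on $U_h\cap V'^\perp$ are positive and exceed all its eigenvalues on later groups. Since $\dim(U_h\cap V'^\perp)\ge m-\dim V'$, the added subspace lies in $U_h$. For $h\ge1$, the second matrix is supported on $U_h$ by (5.1). For $h=0$, it is the square of the first. This proves the claim.

There are $2J+1>L$ groups, so the output $V$ is orthogonal to some $U_h$. Let $T_h$ be the total size of the coordinates in groups after $U_h$. Since $\eta\le1/14$ and $m\eta=r/14$,
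$$T_{2i}\le\sum_{j>i}(2m+r+3m\eta)\eta^j\le4m\eta^{i+1}=\tfrac27r\eta^i,$$
$$T_{2i-1}=r\eta^i+3m\eta^{i+1}+T_{2i}\le\tfrac32r\eta^i.$$
In particular, $\operatorname{tr}\Sigma=2T_{-1}\le3r$.

If the omitted group has $h=2i$, then (5.1) gives $\Delta_h(V)\ge r\eta^i-T_{2i}\ge\frac57r\eta^i$. For $h=0$ both terms are doubled, so this bound still holds. If $h=2i-1$, then $\Delta_h(V)\ge2r\eta^i-T_{2i-1}\ge\frac12r\eta^i$. In both cases $i\le J$, and (2.2) gives $\mathcal E(V)\ge\eta^J/6$.

**The lower bound for arbitrary depth.** Use Example 3 with $rH>m$. For any $V$ of dimension at most $m$, put $\pi_g=\operatorname{tr}(\Pi_V\Pi_{U_g})$. Then
$$\Delta_h(V)=rv_h-\sum_{g=h}^Hv_g\pi_g\quad(1\le h\le H),\qquad\sum_g\pi_g\le m,\qquad\operatorname{tr}\Sigma<2r.\tag{A.2}$$

Suppose that the current space $V'$ of a hierarchy is a direct sum of subspaces of the groups. Each matrix in (2.4) is then scalar on each $U_g\cap V'^\perp$, and the nonzero scalars are distinct. Every eigenvector with positive eigenvalue therefore lies in one group. By induction, all the $\pi_g$ of the output $V$ are integers.

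Put $v_{H+1}=1/\{(H+1)(H+2)\}$ and
$$\Delta=\max\Big\{rv_{H+1},\ \max_{1\le h\le H}\Delta_h(V)\Big\},\qquad c_h=\Delta+\sum_{g=h}^Hv_g\pi_g.$$
Then $c_h\ge rv_h$ for $1\le h\le H+1$. Since $v_h=(1+2/h)v_{h+1}$, Bernoulli's inequality gives
$$\frac{c_h}{c_{h+1}}\le1+\Big(1+\frac2h\Big)\frac{\pi_h}r\le\Big(1+\frac2h\Big)\Big(1+\frac1r\Big)^{\pi_h}.$$
The left side equals one when $\pi_h=0$, and at most $m$ of the $\pi_h$ are nonzero. Therefore
$$\frac r2\le c_1\le\Delta\Big(1+\frac1r\Big)^m\prod_{h=1}^m\Big(1+\frac2h\Big)=\Delta\Big(1+\frac1r\Big)^m\frac{(m+1)(m+2)}2.$$
The resulting lower bound on $\Delta$ does not depend on $H$. For large $H$ it exceeds $rv_{H+1}$, so it is a lower bound on $\max_h\Delta_h(V)$. Dividing by $2r$ proves (4.3). ∎

### Proof of Theorem 3

**The lower bound.** Use Example 3 with $H=\lfloor\exp\{1+m/(2r)\}\rfloor$, for which $P=rH>m$. Multiply the first identity in (A.2) by $2h$ and sum over $h$. Since $\sum_{h=1}^g2h=1/v_g$,
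$$\sum_{h=1}^H2h\,\Delta_h(V)=2r\sum_{h=1}^H\frac1{h+1}-\sum_g\pi_g\ge r\{2\log(H+1)-1\}-m\ge r.\tag{A.3}$$
Here we used $\sum_{j=1}^n1/j\ge\log n+1/2$. The weights $2h$ sum to
$$H(H+1)\le e^2(1+e^{-3/2})e^{m/r}<10e^{m/r}.$$
Hence some $\Delta_h(V)$ is at least $re^{-m/r}/10$. Since $R_h^*<2r$, we obtain $\mathcal E(V)\ge e^{-m/r}/20\ge e^{-m/r-3}$.

**The upper bound.** Fix an integer $d$ with $1\le d<m-r$, and put
$$k=m-d,\qquad s=r+8/d.$$
We construct a mixed loading space $V$ of dimension at most $m$ such that
$$\Delta_h(V)\le\frac{\tau_r(\Sigma)}{e^{(k-r)/s}-1}\qquad(0\le h\le H).\tag{A.4}$$

*Step 1: a common square root.* Put $G_h=(M_h-M_{h+1})^{1/2}$ for $h<H$, and $G_H=M_H^{1/2}$. Let $G=(G_0,\ldots,G_H)$, a $P\times n$ matrix with $n=P(H+1)$. Let $E_h$ be the coordinate projection of $\mathbb R^n$ onto blocks $h,\ldots,H$, and let $E_{H+1}=0$. Then $M_h=GE_hG^\top$ for $h\le H$.

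*Step 2: the weights.* Let $\mathcal X$ be the set of symmetric $n\times n$ matrices $X$ with $0\preceq X\preceq I$ and $\operatorname{tr}X=k$. For $X\in\mathcal X$ define
$$x_h=\operatorname{tr}(XE_h),\qquad\theta_h=e^{x_h/s},\qquad\Theta=\sum_{h=0}^H\theta_h(E_h-E_{h+1}),$$
$$F=G\Theta^{-1/2},\qquad K=F^\top F.$$
Note that $k=x_0\ge x_1\ge\cdots\ge x_{H+1}=0$, and that $K$ depends continuously on $X$.

Let $\Phi(X)$ be the set of maximizers of $Z\mapsto\operatorname{tr}(ZK)$ over $\mathcal X$. This map has nonempty convex values and a closed graph. By Lemma 1 it has a fixed point $X$, which we use from now on.

The matrix $K$ has rank $P>k$, so $\lambda=\lambda_k(K)>0$. For $Z\in\mathcal X$,
$$\operatorname{tr}(ZK)=k\lambda+\operatorname{tr}\{Z(K-\lambda I)\}\le k\lambda+\operatorname{tr}(K-\lambda I)_+=S_k(K),$$
and this bound is attained. Equality for $Z=X$ forces $X$ to be the identity on the eigenspaces of $K$ above $\lambda$, and zero on those below $\lambda$. In particular,
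$$K\succeq\lambda X.\tag{A.5}$$

Put $W_h=\Theta E_h$, so that $M_h=FW_hF^\top$ and $0\preceq W_h\preceq\theta_hI$. Since $\theta_g\ge e^{x/s}$ for $x\in[x_{g+1},x_g]$,
$$\operatorname{tr}(XW_h)=\sum_{g=h}^H\theta_g(x_g-x_{g+1})\ge\int_0^{x_h}e^{x/s}\,dx=s(\theta_h-1).\tag{A.6}$$

*Step 3: rounding.* Apply Lemma 3 to $X$, and let $Q$ be the projection onto the range of the resulting matrix $Y$. Then $Q\succeq Y$. The matrix $Y$ has at most $k$ eigenvalues equal to one and at most $d$ fractional eigenvalues, so $\operatorname{rank}Q\le m$.

By Lemma 3(i), $Q$ is also the identity on the eigenspaces of $K$ above $\lambda$, and zero on those below $\lambda$. Thus
$$KQ=QK=(K-\lambda I)_++\lambda Q.\tag{A.7}$$

Summation by parts gives
$$W_h=\theta_hE_h-\sum_{g=h+1}^H(\theta_{g-1}-\theta_g)E_g.$$
The absolute values of these coefficients sum to at most $2\theta_h$. By Lemma 3(iii) and (A.6),
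$$\operatorname{tr}(QW_h)\ge\operatorname{tr}(YW_h)\ge s(\theta_h-1)-\frac8d\theta_h=r\theta_h-s.\tag{A.8}$$

*Step 4: the loading space.* Let $V$ be the range of $FQ$, so that $\dim V\le m$. The matrix $F$ maps each eigenspace of $K$ with positive eigenvalue onto the corresponding eigenspace of $FF^\top$. Hence $V$ is a leading subspace of
$$FF^\top=\theta_0^{-1}M_0+\sum_{h=1}^H(\theta_h^{-1}-\theta_{h-1}^{-1})M_h.$$
The weights are nonnegative, so $V$ is a mixed loading space.

Since $QK(I-Q)=0$, the ranges of $FQ$ and $F(I-Q)$ are orthogonal. Therefore $\Pi_VF=FQ$, and (A.7) gives
$$\operatorname{tr}(\Pi_VM_h)=\operatorname{tr}(KQW_h)=\operatorname{tr}\{(K-\lambda I)_+W_h\}+\lambda\operatorname{tr}(QW_h).$$
On the other hand, $M_h$ has the same nonzero eigenvalues as $W_h^{1/2}KW_h^{1/2}$, and
$$W_h^{1/2}KW_h^{1/2}\preceq W_h^{1/2}(K-\lambda I)_+W_h^{1/2}+\lambda\theta_hI.$$
Lemma 2(c) gives
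$$S_r(M_h)\le\operatorname{tr}\{(K-\lambda I)_+W_h\}+\lambda r\theta_h.$$
Subtracting and using (A.8), we obtain
$$\Delta_h(V)\le\lambda\{r\theta_h-\operatorname{tr}(QW_h)\}\le\lambda s.\tag{A.9}$$

*Step 5: a bound on $\lambda$.* By (A.5),
$$G^\top G=\Theta^{1/2}K\Theta^{1/2}\succeq\lambda\Theta^{1/2}X\Theta^{1/2}.$$
Since $\Sigma=GG^\top$, it follows that $\tau_r(\Sigma)\ge\lambda\,\tau_r(X^{1/2}\Theta X^{1/2})$.

Put $t=e^{(k-r)/s}$. We have $X^{1/2}\Theta X^{1/2}\preceq X^{1/2}(\Theta-tI)_+X^{1/2}+tI$. By Lemma 2(c),
$$\begin{aligned}\tau_r(X^{1/2}\Theta X^{1/2})&\ge\operatorname{tr}(X\Theta)-\operatorname{tr}\{X(\Theta-tI)_+\}-rt\\&=\sum_{g=0}^H\min(\theta_g,t)(x_g-x_{g+1})-rt\\&\ge\int_0^k\min(e^{x/s},t)\,dx-rt=s(t-1).\end{aligned}$$
Thus $\lambda s\le\tau_r(\Sigma)/(t-1)$. Together with (A.9), this proves (A.4).

*Step 6: the choice of $d$.* Put $z=m/r-2-6\sqrt{m/r^3}$. The upper bound in (4.4) is $e^{1-z}$. If $z<1$, it is met by static PCA, which is a mixed loading space.

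If $z\ge1$, take $d=\lceil\sqrt{8m/r}\rceil$. Then $(m-r-d)/r\ge z>0$, so this choice is admissible. Moreover,
$$\frac{k-r}s\ge\frac{m-r-d}r\Big(1-\frac8{rd}\Big)\ge\frac mr-1-\frac dr-\frac{8m}{r^2d}\ge\frac mr-2-2\sqrt{\frac{8m}{r^3}}\ge z.$$
By (A.4) and (2.2), $\mathcal E(V)\le(e^z-1)^{-1}\le e^{1-z}$. This completes the proof of (4.4).

**The number of factors.** Put $u=\log(1/\varepsilon)$. The lower bound in (4.4) forces $m\ge ru-3r$. The upper bound is at most $\varepsilon$ whenever $\sqrt{m/r}\ge\sqrt{u+3}+6/r$. This holds for some integer
$$m\le r(u+3)+12\sqrt{u+3}+37,$$
which proves (4.5). ∎

### Proof of Remark 5

Inequality (A.3) holds for every $V$ of dimension at most $m$, so it also holds in expectation. This gives the lower bound.

For the upper bound, static PCA suffices when $m<2r$. Otherwise carry out Steps 1 and 2 with $k=m$ and $s=r$. The restriction of $X$ to the $\lambda$-eigenspace of $K$ has eigenvalues in $[0,1]$ and integer trace. It is therefore a convex combination of projections whose rank equals that trace.

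Consequently there is a random rank-$m$ projection $Q$ that satisfies (A.7) and has expectation $X$. Define $V$ as in Step 4. The first inequality in (A.9) and (A.6) give $\mathbb E\,\Delta_h(V)\le\lambda r$. Step 5 bounds this by
$$\frac{\tau_r(\Sigma)}{e^{m/r-1}-1}\le e^{2-m/r}\,\tau_r(\Sigma).\qquad∎$$
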